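\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbf E}

\begin{document}

\centerline{\textbf{How many linear forms characterize complex and quaternion}}
\centerline{\textbf{Gaussian random variables in the narrow sense?}}

\bigskip

\begin{quote}\small
Feldman showed that the independence of two linear forms cannot characterize Gaussian random variables in the narrow sense. We find how many forms are needed. Let $m,n\ge2$. We ask for $m$ nonzero linear forms of $n$ independent random variables such that the independence of the forms is possible for nondegenerate variables and forces all the variables to be Gaussian in the narrow sense. $1$. In the complex case such forms exist if and only if $m\le n\le m(m-1)/2$. $2$. In the quaternion case, with coefficients on the left, they exist if and only if $m\le n\le 2m(m-1)/3$ and $(m,n)\ne(3,3)$. For the forms given by almost any unitary matrix we also determine all sets of pairs of forms whose independence suffices. The corresponding problem for the Heyde theorem is solved as well.
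\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

We regard a complex random variable $\xi$ as a random vector in $\R^2$. In the terminology of \cite{VK}, $\xi$ is \emph{Gaussian in the wide sense} if this vector is Gaussian, and \emph{Gaussian in the narrow sense} if in addition its covariance matrix is scalar. The variance of $\xi$ is $\E|\xi-\E\xi|^2$. We call $\xi$ nondegenerate if it is not almost surely constant.

Let $\xi_1,\dots,\xi_n$ be independent, and let $A=(\alpha_{kj})$ be a complex $(m\times n)$-matrix without zero rows. It defines the linear forms
\begin{equation}\label{forms}
L_k=\alpha_{k1}\xi_1+\dots+\alpha_{kn}\xi_n,\qquad k=1,\dots,m.
\end{equation}
We say that a property of these forms \emph{characterizes Gaussian random variables in the narrow sense}, or briefly is \emph{characterizing}, if

(i) it implies that all $\xi_j$ are Gaussian in the narrow sense, and

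(ii) it holds for some independent $\xi_1,\dots,\xi_n$, all of them nondegenerate.

If two forms with nonzero coefficients are independent, then the $\xi_j$ are Gaussian in the wide sense. This is the complex version of the Skitovich--Darmois theorem (\cite{GO}, \cite{EK}). For $n=2$, Vakhania and Chelidze \cite{VC} gave conditions on the coefficients which ensure (i). Feldman \cite{F} observed that (ii) then fails, and that more variables do not help.

\begin{thmA}[\cite{F}]
For no $n\ge 2$ and no choice of nonzero coefficients is the independence of two linear forms characterizing. The same is true for quaternion random variables.
\end{thmA}

We ask whether more forms help, and if so, how much independence is required. Let $\Gamma$ be a set of unordered pairs $kl=\{k,l\}$, $k\ne l$, that is, a graph on $\{1,\dots,m\}$. Call the forms (\ref{forms}) \emph{$\Gamma$-independent} if $L_k$ and $L_l$ are independent for each $kl\in\Gamma$. For complex random variables the answer is as follows.

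\begin{theorem}\label{th1}
Let $m,n\ge2$.

$1$. A complex $(m\times n)$-matrix for which the independence of $L_1,\dots,L_m$ is characterizing exists if and only if
$$m\le n\le \frac{m(m-1)}2 .$$

$2$. If $\Gamma$-independence is characterizing for some matrix, then $|\Gamma|\ge n$.

$3$. Let $m=n$ and $|\Gamma|\ge n$. For almost every unitary matrix, with respect to Haar measure, the forms $(\ref{forms})$ are $\Gamma$-independent if and only if the $\xi_j$ are Gaussian in the narrow sense and have equal variances.
\end{theorem}

Thus about $\sqrt{2n}$ forms are needed, and for almost every unitary matrix only the number of independent pairs matters. Section 3 solves the same problem for the Heyde theorem.

The harder quaternion case is treated in Section 4. There the critical number of pairs is $\lceil 3n/4\rceil$. For $n\ge5$ the only further obstruction is that all pairs contain one and the same form, which is the situation of Theorem A. For $n=3,4$ there are other exceptions. In particular, three independent forms can characterize four quaternion random variables, but not three.

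Besides \cite{F}, the closest results known to us concern $n$ complex forms of $n$ variables, all of them independent. Eriksson and Koivunen \cite{EK} studied this situation by means of covariances and pseudo-covariances, and we use their second-order criterion. Jiang, Lang and Caves \cite{JLC} showed that a connected linear-optical network can leave squeezed pure states unentangled only if its unitary matrix is real up to phases. Their linear algebra essentially contains the case $m=n$ of statement 1. We have not found the bounds above, or their Heyde and quaternion counterparts, in the literature.

\section{Proof of Theorem \ref{th1}}

The proof rests on five lemmas. The first is the Ghurye--Olkin theorem.

\begin{lemma}[\cite{GO}]\label{GO}
Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\R^d$, and let $A_j,B_j$ be nonsingular $(d\times d)$-matrices. If $\sum A_j\xi_j$ and $\sum B_j\xi_j$ are independent, then all $\xi_j$ are Gaussian.
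\end{lemma}

In matrix products we identify an $n$-tuple $\sigma$, $\tau$ or $x$ with the diagonal matrix having these entries. Put
\begin{align*}
\Sigma(A,\Gamma)&=\{\sigma\in\R^n:\ (A\sigma A^*)_{kl}=0\ \text{for } kl\in\Gamma\},\\
T(A,\Gamma)&=\{\tau\in\C^n:\ (A\tau A^{\top})_{kl}=0\ \text{for } kl\in\Gamma\}.
\end{align*}

\begin{lemma}\label{cov}
$1$. Let $\xi_j$ be independent and Gaussian in the wide sense, with variances $\sigma_j$, and let $\tau_j=\E(\xi_j-\E\xi_j)^2$. The forms are $\Gamma$-independent if and only if $\sigma\in\Sigma(A,\Gamma)$ and $\tau\in T(A,\Gamma)$. The variable $\xi_j$ is Gaussian in the narrow sense if and only if $\tau_j=0$.

$2$. Suppose that the forms are $\Gamma$-independent for some nondegenerate Gaussian variables in the narrow sense, and that $T(A,\Gamma)\ne0$. Then they are also $\Gamma$-independent for some Gaussian variables in the wide sense with the same means, not all of which are Gaussian in the narrow sense.
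\end{lemma}

\begin{proof}
We may take the means to be zero. Jointly Gaussian $L_k,L_l$ are independent exactly when $\E L_k\bar L_l=\E L_kL_l=0$ (cf.\ \cite[Lemma 2]{EK}). These two numbers are $(A\sigma A^*)_{kl}$ and $(A\tau A^\top)_{kl}$. The passage from the covariance matrix of $\xi_j$ to $(\sigma_j,\tau_j)$ is a linear isomorphism of the space of symmetric matrices onto $\R\times\C$, and it maps the scalar matrices onto $\R\times\{0\}$. This gives statement 1.

For statement 2, keep the variances $\sigma_j>0$ and take a small nonzero $\tau\in T(A,\Gamma)$. The matrices corresponding to $(\sigma_j,\tau_j)$ are still positive definite.
\end{proof}

The next lemma is the familiar tangency condition for matrices of constant rank.

\begin{lemma}\label{rank}
Let $\Psi_s$ be linear maps between Euclidean spaces, depending smoothly on $s\in\R$, whose rank is maximal at $s=0$. If $\Psi_0x=0$ and $y$ is orthogonal to the image of $\Psi_0$, then $\langle y,\Psi_0'x\rangle=0$.
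\end{lemma}

\begin{proof}
The rank is constant near $0$, so there is a smooth curve $x_s\in\ker\Psi_s$ with $x_0=x$. Differentiate $\langle y,\Psi_sx_s\rangle=0$ at $s=0$.
\end{proof}

We now introduce notation that will serve for quaternions too. Consider two cases.

\smallskip
Case I: $\K=\C$, $V=\R$, $G_n=U(n)$, and $\mathcal H_n$ is the space of Hermitian matrices of order $n$.

Case II: $\K=\HH$, $V=\operatorname{Im}\HH$, $G_n=Sp(n)$ is the group of unitary quaternion matrices, and $\mathcal H_n$ is the space of skew-Hermitian quaternion matrices of order $n$.
\smallskip

All dimensions are real. Put $v=\dim V$, so that $\dim\K=v+1$. Give $\mathcal H_n$ the scalar product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. For a graph $\Gamma$ on $\{1,\dots,n\}$, let $W_\Gamma$ consist of those $X\in\mathcal H_n$ for which $X_{kl}=0$ unless $kl\in\Gamma$, and let $\pi_\Gamma$ be the orthogonal projection onto $W_\Gamma$. For $U=(u_{kj})\in G_n$ define
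$$\Phi_U:V^n\to W_\Gamma,\qquad \Phi_U(x)=\pi_\Gamma(UxU^*).$$
Denote its kernel by $N(U,\Gamma)$. In Case I this is $\Sigma(U,\Gamma)$. The orthogonal complement of the image of $\Phi_U$ is
$$C(U,\Gamma)=\{X\in W_\Gamma:\ U^*XU\ \text{has zero diagonal}\},$$
and
\begin{equation}\label{index}
\dim N(U,\Gamma)-\dim C(U,\Gamma)=vn-(v+1)|\Gamma|.
\end{equation}

Put $d_n(\Gamma)=\min_U\dim N(U,\Gamma)$. This number does not depend on the labelling of the vertices and does not increase when $\Gamma$ is enlarged. Since $G_n$ is a connected real-analytic manifold, a polynomial on it is either identically zero or nonzero almost everywhere. Applying this to entries and minors, we see that almost every $U$ has no zero entries and satisfies $\dim N(U,\Gamma)=d_n(\Gamma)$ for all $\Gamma$. We call such $U$ \emph{generic}.

Let $\Gamma_l$ be the set of all pairs containing $l$. A subset of some $\Gamma_l$ is called a \emph{star}. We have $x\in N(U,\Gamma_l)$ exactly when the $l$th row of $Ux$ is a left multiple of the $l$th row of $U$. For generic $U$ this means that $x_j=u_{lj}^{-1}qu_{lj}$ for some $q\in V$. Hence
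\begin{equation}\label{star}
d_n(\Gamma_l)=v.
\end{equation}

The following lemma is our main tool. It controls $d_n$ when a vertex of degree $0$ or $1$ is added.

\begin{lemma}\label{border}
In both cases, for every graph $\Gamma$ on $\{1,\dots,n\}$ and every $l\le n$,
\begin{align}
d_{n+1}(\Gamma)&\le\max\{d_n(\Gamma),\ v(n+1)-(v+1)|\Gamma|\},\label{iso}\\
d_{n+1}\bigl(\Gamma\cup\{\{l,n+1\}\}\bigr)&\le\max\{d_n(\Gamma)-1,\ d_n(\Gamma\cup\Gamma_l)\}.\label{leaf}
\end{align}
\end{lemma}

\begin{proof}
Let $U\in G_n$ be generic. For a column $c\in\K^n$ put
$$U_s=\exp\begin{pmatrix}0&sc\\-sc^*&0\end{pmatrix}\begin{pmatrix}U&0\\0&1\end{pmatrix}\in G_{n+1}.$$
Let $x\in V^n$, $t\in V$ and $S=UxU^*$. As $s\to0$, the upper left $(n\times n)$-block of $U_s(x\oplus s^{-2}t)U_s^*$ tends to $S+ctc^*$, and the upper right $(n\times1)$-block of $s^{-1}U_s(x\oplus t)U_s^*$ tends to $ct-Sc$. Rescaling unknowns or equations does not change the dimension of the solution space of a homogeneous linear system, and this dimension is upper semicontinuous. So it is enough to estimate it for the limiting systems.

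For (\ref{iso}) the limiting map is $(x,t)\mapsto\pi_\Gamma(S+ctc^*)$. Write $C=C(U,\Gamma)$. We have $c^*Xc\in V$ and $\langle X,ctc^*\rangle=\langle c^*Xc,t\rangle$ for $X\in\mathcal H_n$. Hence the orthogonal complement of the image is $\{X\in C: c^*Xc=0\}$. Choose a subspace $C'\subset C$ of dimension $r=\min\{v,\dim C\}$. If the map $X\mapsto c^*Xc$ is injective on $C'$, then the kernel of the limiting map has dimension at most $d_n(\Gamma)+v-r$. By (\ref{index}), this is the right-hand side of (\ref{iso}).

Suppose that the map $C'\to V$, $X\mapsto c^*Xc$, is injective for no $c$. Take any $c$ in the nonempty open set where its rank is maximal. This rank is less than $r\le v$. So there are a nonzero $X\in C'$ in the kernel and a nonzero $t\in V$ orthogonal to the image. By Lemma \ref{rank},
$$0=\langle h^*Xc+c^*Xh,\,t\rangle=2\langle h^*Xc,\,t\rangle\qquad\text{for all }h\in\K^n,$$
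and therefore $Xc=0$. Thus the kernels of the matrices $X\in C'$ of norm $1$ cover an open subset of $\K^n$. But their union is a semialgebraic set of dimension at most $(r-1)+(v+1)(n-1)<(v+1)n$. This contradiction proves (\ref{iso}).

For (\ref{leaf}) the limiting system is
$$x\in N(U,\Gamma),\qquad c_lt=(Sc)_l.$$
Take $c_l=1$. Then $t$ is determined by $x$, and the solution space has dimension at most $d_n(\Gamma)$. This suffices if $N(U,\Gamma)=N(U,\Gamma\cup\Gamma_l)$. Otherwise $S_{lk}\ne0$ for some $x\in N(U,\Gamma)$ and some $k\ne l$. Choose $c_k$ so that $S_{lk}c_k\notin V$, and put $c_j=0$ for $j\ne k,l$. Since $S_{ll}\in V$, no $t\in V$ corresponds to this $x$. So the dimension is at most $d_n(\Gamma)-1$.
\end{proof}

\begin{lemma}\label{var}
In Case I, $d_n(\Gamma)=\max\{1,\ n-2|\Gamma|\}$.
\end{lemma}

\begin{proof}
The constant tuples belong to $N(U,\Gamma)$. Together with (\ref{index}), this gives the lower bound. We prove the upper bound by induction on $n$, the case $n=1$ being trivial. Deleting pairs, we may assume that $|\Gamma|\le\lfloor n/2\rfloor$. Then some vertex has degree at most $1$. If it is isolated, apply (\ref{iso}). If it has degree $1$, then (\ref{leaf}), (\ref{star}) and the induction hypothesis give
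$$d_n(\Gamma)\le\max\{(n-1)-2(|\Gamma|-1)-1,\ 1\}=\max\{n-2|\Gamma|,\ 1\}.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We begin with statement 2. If $\Gamma$-independence is characterizing, then it holds for some nondegenerate Gaussian variables in the narrow sense, and Lemma \ref{cov} gives $T(A,\Gamma)=0$. This space is defined by $|\Gamma|$ complex linear equations in $n$ unknowns. Hence $|\Gamma|\ge n$.

For statement 3, choose $\Gamma'\subset\Gamma$ with $|\Gamma'|=n$ and put
$$D(A)=\det(\alpha_{kj}\alpha_{lj})_{kl\in\Gamma',\ 1\le j\le n}.$$
The monomials $z_kz_l$, $kl\in\Gamma'$, are linearly independent functions on $\C^n$. So the columns of $A$ can be chosen with $D(A)\ne0$. If $D$ vanished on $U(n)$, the entire function $D(e^Z)$ would vanish for skew-Hermitian $Z$, hence for all $Z$, and $D$ would be zero. Therefore $T(U,\Gamma)=0$ for almost all $U\in U(n)$.

Let such a $U$ also be generic. By Lemma \ref{var}, $\Sigma(U,\Gamma)$ consists of the constant tuples. If the forms are $\Gamma$-independent, then the $\xi_j$ are Gaussian in the wide sense by Lemma \ref{GO}. Both implications of statement 3 now follow from Lemma \ref{cov}.

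For statement 1, let $\Gamma$ be the complete graph on $\{1,\dots,m\}$. For Gaussian $\xi_j$, the independence of the forms is the same as their $\Gamma$-independence. If it is characterizing, then $T(A,\Gamma)=0$ as above, so $n\le m(m-1)/2$. Moreover, $A\sigma A^*$ is diagonal for some $\sigma$ with positive entries. Its diagonal is positive, so $A$ has rank $m$ and $m\le n$. Conversely, if both inequalities hold, statement 3 shows that the first $m$ rows of almost any unitary matrix have the required property.
\end{proof}

\begin{remark}
Explicit examples come from the forms $L_k=\sum_j e^{2\pi ikj/n}\xi_j$, where $k$ runs through a set $M$ of residues modulo $n$. By Lemmas \ref{GO} and \ref{cov}, their independence is characterizing exactly when every residue is a sum of two distinct elements of $M$. The bound $n\le m(m-1)/2$ is attained for $n=3$, $M=\{0,1,2\}$ and for $n=6$, $M=\{0,1,2,4\}$.
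\end{remark}

\section{The Heyde theorem for several linear forms}

Heyde replaced the independence of two forms by a conditional symmetry.

\begin{thmB}[\cite{H}, {\cite[\S\,13.4]{KLR}}]
Let $\xi_1,\dots,\xi_n$ be independent real random variables, and let the $2n$ real numbers $\pm\beta_j$ be distinct. If $\sum\beta_j\xi_j$ has a symmetric conditional distribution given $\sum\xi_j$, then all $\xi_j$ are Gaussian.
\end{thmB}

By \cite[\S\,3]{F}, the symmetry of one form of two complex variables given another does not single out the narrow sense. We take $m=p+q$ forms, $p,q\ge1$, and put $L'=(L_1,\dots,L_p)$, $L''=(L_{p+1},\dots,L_{p+q})$. The symmetry of the conditional distribution of $L''$ given $L'$ means that
\begin{equation}\label{sym}
(L',L'')\ \text{and}\ (L',-L'')\ \text{are identically distributed.}
\end{equation}

\begin{theorem}\label{th2}
$1$. A complex $((p+q)\times n)$-matrix of rank $p+q$ for which $(\ref{sym})$ is characterizing exists if and only if $p+q\le n\le pq$.

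$2$. Under this condition, for the first $p+q$ rows of almost every $U\in U(n)$, property $(\ref{sym})$ holds if and only if the $\xi_j$ are Gaussian in the narrow sense, their variances are equal, and $\E L''=0$.
\end{theorem}

We first carry Theorem B over to $\C$ and $\HH$ by the classical method of finite differences.

\begin{lemma}\label{heyde}
Let $\eta_1,\dots,\eta_n$ be independent random variables in $\K=\C$ or $\HH$, and let the $2n$ elements $\pm\beta_j\in\K$ be distinct. If $\sum\beta_j\eta_j$ has a symmetric conditional distribution given $\sum\eta_j$, then all $\eta_j$ are Gaussian in the wide sense.
\end{lemma}

\begin{proof}
The characteristic functions $f_j$ of the $\eta_j$ satisfy
$$\prod_jf_j(y+\bar\beta_jz)=\prod_jf_j(y-\bar\beta_jz),\qquad y,z\in\K.$$
Near zero this gives $\sum_\gamma\varphi_\gamma(y+\gamma z)=0$, where $\gamma$ runs through the elements $\pm\bar\beta_j$ and $\varphi_{\pm\bar\beta_j}=\pm\log f_j$. Fix $\gamma_0$ and a small $g\in\K$. For $\gamma\ne\gamma_0$ put $h=(\gamma_0-\gamma)^{-1}g$, and take the difference of the identity along the shift $(y,z)\mapsto(y-\gamma h,z+h)$. This removes the term with index $\gamma$ and applies the difference operator $\Delta_g$ to the term with index $\gamma_0$. After $2n-1$ such steps we get $\Delta_g^{2n-1}\varphi_{\gamma_0}(y)=0$ for all small $y$ and $g$.

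So on each real line through zero, $\log f_j$ is a polynomial near zero. By the Marcinkiewicz theorem in its local form \cite[\S\,1.4]{KLR}, a characteristic function on $\R$ with this property is Gaussian. Thus all one-dimensional projections of $\eta_j$ are Gaussian.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\Gamma=\{kl: k\le p<l\le p+q\}$, so that $|\Gamma|=pq$. For Gaussian $\xi_j$, property (\ref{sym}) holds if and only if $\E L''=0$ and the forms are $\Gamma$-independent. If (\ref{sym}) is characterizing, then $T(A,\Gamma)=0$ by Lemma \ref{cov}, whence $n\le pq$. The rank condition gives $p+q\le n$.

Now let $p+q\le n\le pq$, so that $n\ge4$. Put $\eta_j=u_{1j}\xi_j$ and $\beta_j=u_{p+1,j}u_{1j}^{-1}$. The elements $\pm\beta_j$ are distinct when rows $1$ and $p+1$ of $U$ are real multiples of the orthogonal vectors $(1,\dots,1)$ and $(1,2,\dots,n-1,-n(n-1)/2)$. Hence they are distinct for almost all $U$. For such $U$, Lemma \ref{heyde} applied to $L_1$ and $L_{p+1}$ shows that (\ref{sym}) makes the $\xi_j$ Gaussian in the wide sense. Statement 3 of Theorem \ref{th1} completes the proof.
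\end{proof}

\section{Quaternion random variables}

Let the $\xi_j$ and the coefficients in (\ref{forms}) now be quaternions. The definitions of Section 1 apply with $\R^4$ in place of $\R^2$ (see \cite{V}). We write $e_1,e_2,e_3$ for the imaginary units. Throughout this section $N$, $C$ and $d_n$ refer to Case II.

\begin{theorem}\label{th3}
Let $m,n\ge2$.

$1$. A quaternion $(m\times n)$-matrix for which the independence of $L_1,\dots,L_m$ is characterizing exists if and only if
$$m\le n\le\frac{2m(m-1)}3,\qquad (m,n)\ne(3,3).$$

$2$. If $\Gamma$-independence is characterizing for some matrix, then $|\Gamma|\ge3n/4$ and $\Gamma$ is not a star.

$3$. Let $m=n$. Suppose that either $n\ge5$, $|\Gamma|\ge3n/4$ and $\Gamma$ is not a star, or $n=4$ and $\Gamma$ contains a triangle. For almost every matrix in $Sp(n)$, the forms $(\ref{forms})$ are $\Gamma$-independent if and only if the $\xi_j$ are Gaussian in the narrow sense and have equal variances. For all other $n$ and $\Gamma$, there is no matrix in $Sp(n)$ for which $\Gamma$-independence is characterizing.
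\end{theorem}

Define $\Sigma(A,\Gamma)$ as before, and put
$$T(A,\Gamma)=\{\tau\in(\operatorname{Im}\HH)^n:\ (A\tau A^*)_{kl}=0\ \text{for }kl\in\Gamma\}.$$
Thus $T(U,\Gamma)=N(U,\Gamma)$ for $U\in Sp(n)$.

\begin{lemma}\label{qcov}
Lemma $\ref{cov}$ holds for quaternion random variables if in its first statement $\tau$ is replaced by the three tuples
$$\tau^{(r)}_j=\E\,(\xi_j-\E\xi_j)\,e_r\,\overline{(\xi_j-\E\xi_j)},\qquad r=1,2,3.$$
\end{lemma}

\begin{proof}
Take the means to be zero. The map sending $a\otimes b$ to the operator $q\mapsto aq\bar b$ is an isomorphism of $\HH\otimes_\R\HH$ onto $\operatorname{End}_\R\HH$. So the real cross-covariance matrix of $L_k$ and $L_l$ vanishes exactly when
$$\E L_kq\bar L_l=\sum_j\alpha_{kj}(\E\,\xi_jq\bar\xi_j)\bar\alpha_{lj}=0\qquad\text{for }q=1,e_1,e_2,e_3.$$
For the same reason, the passage from the covariance matrix of $\xi_j$ to $(\sigma_j,\tau_j^{(1)},\tau_j^{(2)},\tau_j^{(3)})$ is an injective linear map from the symmetric $(4\times4)$-matrices to $\R\times(\operatorname{Im}\HH)^3$. Both spaces have dimension $10$, so it is bijective. It maps the scalar matrices onto $\R\times\{0\}$, because $q+\sum_re_rq\bar e_r=0$ for imaginary $q$. The rest of the proof of Lemma \ref{cov} is unchanged.
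\end{proof}

The main step towards Theorem \ref{th3} is the computation of $d_n(\Gamma)$.

\begin{proposition}\label{dim}
$1$. If $\Gamma$ is a star, then $d_n(\Gamma)=\max\{3,\ 3n-4|\Gamma|\}$.

$2$. We have $d_3(\Gamma)>0$ for every $\Gamma$, and $d_4(\Gamma)=0$ if and only if $\Gamma$ contains a triangle.

$3$. If $n\ge5$ and $\Gamma$ is not a star, then $d_n(\Gamma)=\max\{0,\ 3n-4|\Gamma|\}$.
\end{proposition}

\begin{proof}
The lower bounds in statements 1 and 3 follow from (\ref{index}) and (\ref{star}). A star either equals some $\Gamma_l$ or has an isolated vertex. So statement 1 follows by induction on $n$ from (\ref{star}) and (\ref{iso}). We divide the rest into six steps. Multiplying $U$ on either side by a diagonal unitary matrix does not change the numbers $\dim N(U,\Gamma)$, and we use this freely.

\smallskip
\emph{Step $1$. The exceptions.} Let $U\in Sp(3)$ be generic. We bring it to complex form (for reductions of this kind see \cite{CD}). Make its first row and first column real, and choose a nonzero imaginary $q$ with $u_{22}\in F=\R+\R q$. The orthogonality of rows $1,2$ gives $u_{23}\in F$, that of columns $1,2$ gives $u_{32}\in F$, and that of rows $1,3$ gives $u_{33}\in F$. Hence $U$ commutes with $\tau=(q,q,q)$, and $\tau\in N(U,\Gamma)$ for every $\Gamma$.

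Up to labelling, a graph on four vertices without triangles is a star or is contained in the cycle
$$Q=\{13,14,23,24\}.$$
We show that $d_4(Q)>0$. Put $J=\operatorname{diag}(1,1,0,0)$ and $P=U^*JU$. For almost all $U\in Sp(4)$ the entries $P_{1j}$ are nonzero, and we can make them real. The imaginary parts of the entries $(1,2)$ and $(1,3)$ of $P^2=P$ give
$$P_{13}\operatorname{Im}P_{32}+P_{14}\operatorname{Im}P_{42}=0,\qquad P_{12}\operatorname{Im}P_{23}+P_{14}\operatorname{Im}P_{43}=0.$$
So all entries of the Hermitian matrix $P$ commute with one nonzero imaginary $q$. For $\tau=(q,q,q,q)$ the matrix $U\tau U^*$ then commutes with $J$, which means that $\tau\in N(U,Q)$.

\smallskip
\emph{Step $2$. The triangle for $n=4$.} Take the mutually orthogonal vectors
$$\lambda=(1,2,2),\qquad\mu=(2,1,-2),\qquad\nu=(2,-2,1).$$
Index the four columns by the triples $\varepsilon\in\{\pm1\}^3$ with $\varepsilon_1\varepsilon_2\varepsilon_3=1$, and put
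\begin{equation}\label{ex}
\alpha_{1\varepsilon}=1,\qquad\alpha_{2\varepsilon}=\sum_{r=1}^3\varepsilon_r\lambda_re_r,\qquad\alpha_{3\varepsilon}=\sum_{r=1}^3\varepsilon_r\mu_re_r.
\end{equation}
These three rows are orthogonal. After normalization they are the first rows of a matrix $U\in Sp(4)$. Let $\tau\in N(U,\{12,13,23\})$, and write $\tau_\varepsilon=t_0+\sum_r\varepsilon_rt_r$ with imaginary $t_0,\dots,t_3$. The pairs $12$ and $13$ give
$$\sum_r\lambda_re_rt_r=\sum_r\mu_re_rt_r=0.$$
Hence $e_rt_r=\nu_r\rho$ for some $\rho\in\HH$. All $t_r=-\nu_re_r\rho$ are imaginary, so $\rho$ is real. With $t_0=\sum x_re_r$, the pair $23$ gives
\begin{align*}
0&=\sum_r\lambda_r\mu_re_rt_0\bar e_r+\sum_{\{r,s,w\}=\{1,2,3\}}\lambda_r\mu_se_rt_w\bar e_s\\
&=2\sum_r\lambda_r\mu_rx_re_r+\rho\det(\lambda,\mu,\nu).
\end{align*}
So $\rho=0$ and $t_0=0$, that is, $\tau=0$. Statement 2 is proved.

\smallskip
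\emph{Step $3$. Reductions for $n=5$.} We first show that
\begin{equation}\label{three}
C(U,\Gamma)=0\quad\text{if $U\in Sp(5)$ is generic and $|\Gamma|\le3$.}
\end{equation}
By (\ref{index}), it is enough to prove that $d_5(\Gamma)\le3$ when $|\Gamma|=3$. Up to labelling there are four such graphs. For the star use statement 1. For the triangle use Step 2 and (\ref{iso}). For the path $\{12,13,34\}$, statement 1 and (\ref{leaf}) give $d_4\le3$, and then (\ref{iso}) applies. For $\{12,13,45\}$ use (\ref{leaf}), (\ref{star}) and $d_4(\{12,13\})=4$. This proves (\ref{three}), and with it statement 3 for $n=5$, $|\Gamma|\le3$.

A graph that is not a star contains a triangle or two disjoint pairs. So it remains to prove that $d_5(\Gamma)=0$ when $|\Gamma|=4$ and $\Gamma$ is not a star. If $\Gamma$ contains a triangle, then a vertex outside the triangle has degree at most $1$, and Step 2 with (\ref{iso}) or (\ref{leaf}) gives $d_5(\Gamma)=0$. Otherwise $\Gamma$ is, up to labelling, the cycle $Q$ or one of the trees
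\begin{equation}\label{trees}
\{13,14,24,25\},\qquad\{13,14,24,15\}.
\end{equation}

In these three cases let $U$ be generic, $\tau\in N(U,\Gamma)$ and $S=U\tau U^*$. By (\ref{index}), there is a nonzero $X\in C(U,\Gamma)$. Lemma \ref{rank}, applied to $\Phi_{e^{sZ}U}$, gives $\langle X,ZS-SZ\rangle=0$ for all $Z\in\mathcal H_5$. This says that $SX-XS\in\mathcal H_5$ is orthogonal to every $Z$. Hence
\begin{equation}\label{comm}
SX=XS.
\end{equation}

\smallskip
\emph{Step $4$. The cycle $Q$ for $n=5$.} The matrix $X$ is determined by its block in rows $1,2$ and columns $3,4$. If this block is singular, then up to a positive factor $X=ab^*-ba^*$, where $a$ and $b$ are unit columns supported on $\{1,2\}$ and $\{3,4\}$. Multiplying $a$ and $b$ on the right by the same unit quaternion does not change $X$. So such matrices form a set $\mathcal X$ of dimension at most $7+7-3=11$.

Fix $ab^*-ba^*\in\mathcal X$. The map $U\mapsto(f,g)=(U^*a,U^*b)$ is a fibration of $Sp(5)$ over the manifold of orthonormal pairs in $\HH^5$, which has dimension $34$. The diagonal of $fg^*-gf^*$ vanishes exactly when all $f_j\bar g_j$ are real. In that case $f_j=q_jy_j$ and $g_j=q_jz_j$, where $|q_j|=1$ and $y_j,z_j\in\R$, and $(y,z)$ is an orthonormal pair in $\R^5$. These pairs $(f,g)$ form a set of dimension at most $15+7=22$. So the matrices $U$ with $ab^*-ba^*\in C(U,Q)$ form a set of codimension at least $12$.

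All the sets involved are semialgebraic, and $11<12$. Hence $C(U,Q)\cap\mathcal X$ is empty for almost all $U$. Choose a generic $U$ with this property. The block of $X$ is then nonsingular, so $\ker X$ is the fifth coordinate axis. By (\ref{comm}), $S$ preserves this axis, that is, $\tau\in N(U,Q\cup\Gamma_5)$. The graph $Q\cup\Gamma_5$ contains the four pairs $13,15,35,25$, among which there is a triangle. By Step 3, $\tau=0$. Thus $d_5(Q)=0$.

\smallskip
\emph{Step $5$. The trees $(\ref{trees})$.} By (\ref{three}), $X_{kl}\ne0$ for all $kl\in\Gamma$. Replacing $U$ by $DU$, with $D$ diagonal and unitary, replaces $X$ by $DXD^*$ and $S$ by $DSD^*$. Since $\Gamma$ is a tree, we can make $X$ real in this way:
$$X=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix},$$
where $B$ has rows $1,2$ and columns $3,4,5$. The matrix $B$ has rank $2$, and $R=BB^\top$ has $R_{12}=B_{14}B_{24}\ne0$. So $R$ has two distinct positive eigenvalues, and $X$ has five distinct complex eigenvalues. Every real matrix commuting with $X$ is therefore a real polynomial in $X$ of degree at most $4$.

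Write $S=S_0+\sum_rS_re_r$, where $S_0$ is real skew-symmetric and $S_1,S_2,S_3$ are real symmetric. By (\ref{comm}), each of them commutes with $X$. So $S_1,S_2,S_3$ are even polynomials in $X$, and their blocks in rows $1,2$ and columns $3,4,5$ vanish. Also $S_0=\theta_1X+\theta_3X^3$, and its corresponding block is $(\theta_1I-\theta_3R)B$. The equations $S_{13}=S_{14}=0$ become
$$(\theta_1-\theta_3R_{11})B_{13}=0,\qquad(\theta_1-\theta_3R_{11})B_{14}-\theta_3R_{12}B_{24}=0.$$
They give $\theta_1=\theta_3=0$. Hence $S_{kl}=0$ for $k\le2<l$. In particular $\tau\in N(U,Q)$, and $\tau=0$ by Step 4. Statement 3 is proved for $n=5$.

\smallskip
\emph{Step $6$. Induction on $n$.} Let $n\ge6$. Deleting pairs, while keeping a triangle or two disjoint pairs, we may assume that $|\Gamma|\le\lceil3n/4\rceil<n$. Then some vertex has degree at most $1$. If there is an isolated vertex, apply (\ref{iso}) and the induction hypothesis.

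Otherwise let $k$ be a vertex of degree $1$, let $l$ be its neighbour, and consider $\Gamma^-=\Gamma\setminus\{kl\}$ on the other $n-1$ vertices. We may assume that $\Gamma^-$ is not a star. Indeed, if it is, then its centre differs from $l$ and is joined to all the remaining $n-3\ge3$ vertices. These have degree $1$ in $\Gamma$. Taking one of them in place of $k$ leaves a graph with two disjoint pairs.

The graph $\Gamma^-\cup\Gamma_l$ on $n-1$ vertices is not a star and has at least $n-1$ pairs. By the induction hypothesis, $d_{n-1}(\Gamma^-\cup\Gamma_l)=0$. Now (\ref{leaf}) and the induction hypothesis for $\Gamma^-$ give
$$d_n(\Gamma)\le\max\{3(n-1)-4(|\Gamma|-1)-1,\ 0\}=\max\{3n-4|\Gamma|,\ 0\}.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Suppose that $\Gamma$-independence is characterizing. By Lemma \ref{qcov}, $\Sigma(A,\Gamma)$ contains a tuple $\sigma$ with positive entries, and $T(A,\Gamma)=0$. Counting real unknowns and equations, we get $3n\le4|\Gamma|$. Suppose that $\Gamma\subset\Gamma_l$. Put $\tau_j=\sigma_j\alpha_{lj}^{-1}e_1\alpha_{lj}$ if $\alpha_{lj}\ne0$, and $\tau_j=e_1$ otherwise. Then
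$$(A\tau A^*)_{lk}=e_1(A\sigma A^*)_{lk}=0,\qquad lk\in\Gamma,$$
which contradicts $T(A,\Gamma)=0$. This proves statement 2.

Under the hypotheses of statement 3, Proposition \ref{dim} gives $T(U,\Gamma)=0$ for almost all $U\in Sp(n)$. Since $2|\Gamma|\ge n$, Lemma \ref{var} gives $\dim\Sigma(U,\Gamma)=1$ for some $U\in U(n)\subset Sp(n)$, and hence for almost all $U\in Sp(n)$. Lemmas \ref{GO} and \ref{qcov} now yield the asserted equivalence. For all other $n$ and $\Gamma$, Proposition \ref{dim} gives $T(U,\Gamma)\ne0$ for every $U$, and Lemma \ref{qcov} shows that $\Gamma$-independence is not characterizing.

For statement 1, let $\Gamma$ be the complete graph on $\{1,\dots,m\}$. If independence is characterizing, then, as in the complex case, $T(A,\Gamma)=0$ and $A\sigma A^*$ is a positive diagonal matrix for some positive $\sigma$. So $m\le n\le 4|\Gamma|/3$. If $m=n=3$, positive rescalings of rows and columns turn $A$ into a matrix in $Sp(3)$. They preserve $\dim T(A,\Gamma)$, which contradicts $d_3(\Gamma)>0$. Conversely, the stated conditions imply $m\ge3$, $n\ge4$ and $|\Gamma|\ge3n/4$. So statement 3 applies to $\Gamma$, and we take the first $m$ rows of almost any $U\in Sp(n)$.
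\end{proof}

\begin{remark}
By Lemmas \ref{GO} and \ref{qcov}, the coefficients (\ref{ex}) define three explicit forms of four quaternion random variables whose independence is characterizing. By Theorem \ref{th3}, four is the only number of variables for which three independent forms can do this.
\end{remark}

\begin{remark}
A skew-Hermitian quaternion matrix $X$ defines a quadric in a complex projective space, and the equation $c^*Xc=0$ says that this quadric contains a certain line. Proposition \ref{dim} is thus akin to the theorem of Hartshorne and Hirschowitz \cite{HH} on the conditions imposed by general lines. Our lines are tied together by orthogonality, so that theorem does not apply to them.
\end{remark}

We finish with the quaternion counterpart of Theorem \ref{th2}.

\begin{theorem}\label{th4}
$1$. A quaternion $((p+q)\times n)$-matrix of rank $p+q$ for which $(\ref{sym})$ is characterizing exists if and only if
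$$p,q\ge2,\qquad\max\{5,\ p+q\}\le n\le\frac{4pq}3.$$

$2$. Under these conditions, for the first $p+q$ rows of almost every $U\in Sp(n)$, property $(\ref{sym})$ holds if and only if the $\xi_j$ are Gaussian in the narrow sense, their variances are equal, and $\E L''=0$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the graph from the proof of Theorem \ref{th2}. If (\ref{sym}) is characterizing, then Lemma \ref{qcov} gives a positive $\sigma\in\Sigma(A,\Gamma)$ and $T(A,\Gamma)=0$. As in the proof of Theorem \ref{th3}, it follows that $3n\le4pq$ and that $\Gamma$ is not a star, so $p,q\ge2$. The rank condition gives $p+q\le n$.

Suppose that $n=4$. Then $p=q=2$ and $\Gamma=Q$. Pass from $A$ to $A\sigma^{1/2}$, and replace each of the two groups of rows by an orthonormal basis of its left span. This preserves $\dim T(A,Q)$ and produces a matrix in $Sp(4)$, contrary to $d_4(Q)>0$. So the conditions are necessary.

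Statement 2, and with it the sufficiency in statement 1, follows from Lemma \ref{heyde} and statement 3 of Theorem \ref{th3} by the argument used for Theorem \ref{th2}.
\end{proof}

\end{document}
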